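# Learning Context-Free Grammars with a Fixed Number of Categories from Sentences Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix the number of nonterminals of a context-free grammar and the length of its productions, and let the vocabulary and the number of productions grow. We show that every stochastic grammar of this kind is learnable in polynomial time from random sentences. The learner needs no queries, no structural information, and no rank, separation or unambiguity condition. We also show that unambiguous grammars of this kind are exactly learnable in polynomial time from terminal membership queries alone. Both results follow from a normal form that expresses a grammar through the weights of its short sentences, up to a part that affects no sentence.

## 1 Introduction

How much must a learner be told in order to acquire a context-free grammar (CFG) efficiently? Angluin [2] allowed membership queries for every nonterminal, and Sakakibara [21] allowed queries about derivation trees. With ordinary membership and equivalence queries the problem is cryptographically hard [3]. Sugimoto, Toyoshima, Shimozono and Hirata [22] observed that natural languages have few categories. They modeled innate knowledge by a fixed *subpansive tree* on the nonterminals, and gave a learner that uses this tree with nonterminal membership and equivalence queries. Since a child has neither oracle, they proposed two further problems: to learn from an *incomplete* tree, in which some categories are missing, and to learn with terminal membership queries and no equivalence queries.

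A child's main source of evidence is a stream of sentences. Stochastic CFGs are identifiable in the limit from such a stream [13], but efficient algorithms have needed extra assumptions. Spectral methods for hidden Markov models assume nonsingular parameters [15, 19]. For stochastic CFGs, Hsu, Kakade and Liang [14] gave evidence that the parameters are not identifiable, and estimated a restricted model. Clark and Fijalkow [7] assumed, among other things, an anchor word for each nonterminal. With unboundedly many nonterminals, even right-linear grammars encode noisy parity [16]. With two states and a growing alphabet, approximating the maximum likelihood automaton for an arbitrary sample is NP-hard [1]. Without nondegeneracy assumptions, positive results are known for mixtures with a fixed number of components [4, 11, 20], where there is no hidden parse tree.

In this paper, we show that a fixed number of categories is enough. Let a grammar have $h$ nonterminals and right-hand sides of length at most $k$. For fixed $h$ and $k$ we prove the following.

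1. Every such stochastic grammar is learnable from sentences, to $\ell_1$-error $\varepsilon$, in time polynomial in the vocabulary size, the mean sentence length and $1/\varepsilon$ (Theorem 1). To our knowledge this is new even for Chomsky normal form, where the output is itself a stochastic grammar.
2. Any number of further categories is allowed if their phrases are marked in the data. This treats incomplete subpansive trees with $h$ missing nodes (Corollary 1).
3. Every such unambiguous grammar is exactly learnable in polynomial time from nonadaptive terminal membership queries (Theorem 2). This fails for ambiguous grammars with two nonterminals (Proposition 4).

The learner is not given the tree, and the grammar need not be hierarchical. Unlike [2, 22], however, we count terminals in the length of a production.

A grammar over $\Sigma$ has on the order of $|\Sigma|^k$ parameters, so exhaustive search takes exponential time. A production such as $A\to aBb$ may correlate $a$ and $b$ arbitrarily, and the sentences need not determine its probability. We show that all the parameters can nevertheless be written by one formula of bounded size. Its inputs are probabilities of short sentences, together with further arrays that cancel from the probability of every sentence. Only boundedly many real numbers and words are then left to guess.

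The algebraic argument adapts the use of derivations and ultraproducts by Erman, Sam and Snowden [10] to a pair of algebras, one of which is observable. Alphabet-independent bounds of this kind belong to the theory of polynomial functors [5, 6, 9]. What we need in addition is a formula in observable quantities that tolerates sampling error, and we obtain it by working in Robinson's asymptotic field [18]. As in the work of Belkin and Sinha [4], the degree of the resulting polynomial bound is not explicit.

Section 3 proves the algebraic lemma, and Section 4 derives the normal form. Section 5 collects the error estimates, and Section 6 gives the learning algorithms.

## 2 Preliminaries

Let $N$ be a set of nonterminals with start symbol $S$, and let $\Sigma$ be a nonempty alphabet. We exclude productions whose right-hand side is empty or a single nonterminal. The usual eliminations of these add no nonterminal and lengthen no production. A parse tree of $w$ then has at most $2|w|-1$ internal nodes. An *$(h,k)$-grammar* has $h$ nonterminals and right-hand sides of length at most $k$. Throughout, $h$ and $k$ are constants.

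If $p$ is a string with $r$ occurrences of a *blank* $\bullet$ and $a\in\Sigma^r$, then $p[a]$ is obtained by filling the blanks with the letters of $a$ from left to right. A *shape* $\sigma$ is a production whose terminals have been replaced by blanks. Its *order* $r(\sigma)$ is the number of blanks. We fix a set of $s$ shapes of $(h,k)$-grammars, which is the set of all of them unless stated otherwise. There are at most $s|\Sigma|^k$ productions.

A *tensor of order $r$* over a field $F$ is a function $\Sigma^r\to F$. A tensor of order $0$ is a scalar. A *weighted grammar* $G$ consists of a tensor $G_\sigma$ of order $r(\sigma)$ for each shape, where $G_\sigma(a)$ is the weight of the production $\sigma[a]$. The weight of a parse tree is the product of the weights of its productions, and $f_G(w)$ is the sum of the weights of the parse trees of $w$. We write $f_G^n$ for the restriction of $f_G$ to $\Sigma^n$. These definitions also make sense for infinite $\Sigma$, which occurs only in Sections 3 and 4.

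For real arrays, $\|\cdot\|_\infty$ is the largest absolute value of an entry. For functions on strings, put
$$\|f\|_1=\sum_w|f(w)|,\qquad \|f\|_{\le n}=\sum_{|w|\le n}|f(w)|.$$
A real weighted grammar is *stochastic* if, for each left-hand side, the weights are nonnegative and sum to $1$. It has *mean length at most $\ell$* if its random derivation terminates with probability $1$ and $\sum_w|w|f_G(w)\le\ell$. A *sentence* is then an independent draw from $f_G$.

A distribution is *presented* if it is given in a form that allows exact evaluation in polynomial time and sampling in expected polynomial time. A class of stochastic grammars is *polynomial-time learnable from sentences* if there is an algorithm with the following property. Given $\Sigma,\ell,\varepsilon,\delta$ and sentences of a target $G$ in the class with mean length at most $\ell$, it runs in time polynomial in $|\Sigma|,\ell,1/\varepsilon,\log(1/\delta)$. With probability at least $1-\delta$, it outputs a presented distribution $Q$ with $\|Q-f_G\|_1\le\varepsilon$.

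A *terminal membership query* asks whether a string in $\Sigma^*$ belongs to the target language.

## 3 A Tensor and Its Slices

In this section, we show that a set of tensors closed under fixing arguments has free generators, and that these can be chosen compatibly with a closed subset.

**Definition 1.** A *pattern* is a string over $\Sigma\cup\{\bullet\}$. If $g$ is a tensor of order $n$ and $p$ is a pattern of length $n$, the tensor $a\mapsto g(p[a])$ is the *slice* of $g$ by $p$. A set of tensors of positive order is *closed* if it contains all slices of positive order of its members.

**Definition 2.** Let $X$ be a set of variables, each with a positive order, and let $I$ be a finite set of positive integers. A *monomial on $I$* is a partition of $I$ in which each block $J$ is labeled by a variable $x$ of order $|J|$. We write it as a product of factors $x^J$. An *expression on $I$* is a finite $F$-linear combination of monomials on $I$. The space of these expressions is $F[X]_I$, with $F[X]_\emptyset=F$.

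We write $F[X]_r$ when $I=\{1,\dots,r\}$. For $e\in F[X]_r$ and $|I|=r$, let $e^I$ be the copy of $e$ on $I$ under the order-preserving bijection. Expressions on disjoint sets are multiplied by taking unions of monomials.

Suppose that each variable is assigned a tensor of its order. The *value* of a monomial $\prod_J x_J^J$ is the function $a\mapsto\prod_J x_J(a_J)$, where $a_J$ is the subsequence of $a$ at the positions in $J$. This extends to a linear map $\mathrm{val}$, which respects products. A set of tensors may itself serve as a set of variables, each standing for itself.

**Lemma 1.** Let $\mathcal Y\subseteq\mathcal X$ be closed sets of tensors over any field $F$ and any nonempty $\Sigma$. There is a subset $B\subseteq\mathcal X$ such that, with $B_0=B\cap\mathcal Y$, the following hold for every $r\ge1$:

(a) $\mathrm{val}$ is injective on $F[B]_r$;

(b) every member of $\mathcal X$ of order $r$ is the value of an expression in $F[B]_r$;

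(c) every member of $\mathcal Y$ of order $r$ is the value of an expression in $F[B_0]_r$.

*Proof.* We choose the members of $B$ by induction on their order. Assume that those of order less than $r$ have been chosen, and that (a)–(c) hold below $r$. Let $E$ be the span of the monomials on $\{1,\dots,r\}$ with at least two blocks. These use only members already chosen. Let $\mathcal X_r$ and $\mathcal Y_r$ consist of the members of order $r$. We claim that, for $e\in E$,

(i) if $\mathrm{val}(e)=0$, then $e=0$;

(ii) if $\mathrm{val}(e)$ is in the span of $\mathcal Y_r$, then $e$ uses only labels in $B_0$.

For $r=1$ we have $E=0$, so let $r\ge2$. Put $B'=\emptyset$ in case (i), and $B'=B_0$ in case (ii). In both cases we must show that every label in $e$ belongs to $B'$.

Suppose not. Among the factors $b^J$ with $b\notin B'$ that occur in $e$, choose one with $|J|$ largest. Write
$$e=b^J e_1+e_2,$$
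where $e_1\ne0$ and no monomial of $e_2$ contains the factor $b^J$. Since the monomials of $e$ have at least two blocks, there is a position $i\notin J$.

For $a\in\Sigma$ we define a linear operation $g\mapsto g|a$ on expressions that involve position $i$ and have labels of order less than $r$. In each monomial, take the factor $x^K$ with $i\in K$. Replace it by the expression on $K\setminus\{i\}$ whose value is the slice of $x$ with position $i$ fixed to $a$. This is a scalar if $K=\{i\}$, and otherwise it exists and is unique by (a) and (b). The value of $g|a$ is the value of $g$ with position $i$ fixed to $a$. We have
$$e|a=b^J(e_1|a)+e_2|a.$$

No monomial of $e_2|a$ contains $b^J$. Indeed, this factor could only arise from replacing some $x^K$ with $J\subseteq K\setminus\{i\}$. Then $|K|>|J|$, so $x\in B'$ by the choice of $J$. This is impossible in case (i). In case (ii) the slice of $x$ belongs to $\mathcal Y$, so its expression uses only $B_0$ by (c), and cannot contain $b$.

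No monomial of $e|a$ contains $b^J$ either. In case (i) its value is zero, so $e|a=0$ by (a). In case (ii) its value is in the span of $\mathcal Y_{r-1}$, so $e|a$ uses only $B_0$ by (a) and (c).

It follows that $e_1|a=0$ for every $a\in\Sigma$. Hence $\mathrm{val}(e_1)=0$, and (a) gives $e_1=0$, a contradiction. This proves the claim.

Now choose a maximal subset of $\mathcal Y_r$ that is linearly independent modulo $\mathrm{val}(E)$. Extend it to a maximal such subset of $\mathcal X_r$, and add the result to $B$. Then (b) follows from maximality, and (a) follows from (i). Every $y\in\mathcal Y_r$ is a combination of the chosen members of $\mathcal Y_r$ plus $\mathrm{val}(e)$ for some $e\in E$. This $e$ satisfies the assumption of (ii), which gives (c). □

## 4 A Neutral Scheme

A *skeleton* is a parse tree built from shapes, so that all its leaves are blanks. For an internal node $v$ of a skeleton, let $\sigma(v)$ be its shape and $I(v)$ the set of positions of its blank children. Then
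$$f_G^n(w)=\sum_t\prod_{v\in t}G_{\sigma(v)}(w_{I(v)}),\tag{1}$$
where $t$ ranges over the finitely many skeletons with $n$ leaves.

**Definition 3.** Let $c\ge k$. Take variables $y_{r,j}$ and $z_{r,j}$ of order $r$, for $1\le r\le k$ and $1\le j\le c$. A *scheme of size $c$* is a family $\Psi=(\Psi_\sigma)$, where $\Psi_\sigma$ is an expression in these variables on $\{1,\dots,r(\sigma)\}$. It is *neutral* if, for every $n\ge1$, no $z$-variable occurs in the expanded form of
$$\Phi_n(\Psi)=\sum_t\prod_{v\in t}\Psi_{\sigma(v)}^{I(v)}.$$

A scheme of size $c$ is specified by its vector of coefficients $\theta\in F^D$, where $D$ depends only on $c$ and the shapes. We write it as $\Psi_\theta$, and call $\theta$ neutral if $\Psi_\theta$ is. Neutrality is a system of polynomial equations in $\theta$ with integer coefficients. By Hilbert's basis theorem, a finite subsystem is equivalent to it over every field. A scheme can be enlarged by adding unused variables, and this preserves neutrality.

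Assigning tensors $Y$ to the $y$-variables and $Z$ to the $z$-variables gives a weighted grammar $\Psi_\theta(Y,Z)$. By (1), the value of $\Phi_n(\Psi_\theta)$ is $f^n_{\Psi_\theta(Y,Z)}$. Hence a neutral $\theta$ satisfies
$$f_{\Psi_\theta(Y,Z)}=f_{\Psi_\theta(Y,0)}\quad\text{for all }Y\text{ and }Z.\tag{2}$$
We call $Y$ a *$c$-observation of $G$* if each of its tensors is a slice of some $f_G^n$ with $n\le c$.

*Example 1.* Take the shapes $S\to\bullet\bullet$, $S\to AA$ and $A\to\bullet$, with the expressions
$$y^{\{1,2\}}-z^{\{1\}}z^{\{2\}},\qquad 1,\qquad z^{\{1\}}.$$
Then $\Phi_2=y^{\{1,2\}}$, and $\Phi_n=0$ for $n\neq2$, so the scheme is neutral. The weights of $A\to a$ cannot be recovered from sentences, but setting them to zero in the scheme loses nothing.

**Proposition 1.** Let $G$ be a weighted grammar over any field and any nonempty $\Sigma$. There are $c$, a neutral $\theta$ of size $c$, and a $c$-observation $Y$ of $G$ such that $G=\Psi_\theta(Y,Z)$, where each tensor of $Z$ is zero or a slice of some $G_\sigma$.

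*Proof.* Let $\mathcal Y$ consist of the slices of positive order of all the $f_G^n$. Obtain $\mathcal X$ by adding the slices of positive order of the $G_\sigma$. Take $B$ from Lemma 1, and let $\Psi_\sigma\in F[B]_{r(\sigma)}$ have value $G_\sigma$. Only finitely many members of $B$ occur in these expressions, all of order at most $k$. Name those in $B_0$ by $y$-variables and the others by $z$-variables. Choose $c$ large enough, and assign arbitrary slices of $f_G^k$ to unused $y$-variables and zero to unused $z$-variables.

The value of $\Phi_n(\Psi)$ is $f_G^n\in\mathcal Y$. By (a) and (c) of Lemma 1, $\Phi_n(\Psi)$ uses only labels in $B_0$. Thus $\Psi$ is neutral. □

Because Proposition 1 allows infinite alphabets, compactness makes $c$ independent of the grammar.

**Proposition 2.** There is a constant $c$, depending only on the shapes, such that every weighted grammar $G$ over $\mathbb F_2$ equals $\Psi_\theta(Y,Z)$ for some neutral $\theta$ of size $c$, some $c$-observation $Y$ of $G$, and some $Z$.

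*Proof.* Otherwise, for each $i\ge k$, let $G_i$ over $\Sigma_i$ be a counterexample for $c=i$. Fix a nonprincipal ultrafilter; "almost all" refers to it. The ultraproduct of the $G_i$ is a weighted grammar over $\mathbb F_2$, on the ultraproduct of the $\Sigma_i$. Apply Proposition 1 to it. The resulting identity involves one scheme and finitely many letters, namely those in the patterns of the slices. By Łoś's theorem it holds for almost all $G_i$. Enlarging the scheme contradicts the choice of $G_i$ for large $i$. □

Over the reals, the coefficients of Proposition 1 may be arbitrarily large, and would then amplify sampling error. The next proposition bounds them at the price of a small error.

**Proposition 3.** There is a constant $c$, depending only on the shapes, with the following property. For every stochastic grammar $G$ and every $M\ge2$, there are a neutral real $\theta$ of size $c$, a $c$-observation $Y$ of $G$, and tensors $Z$ such that
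$$\|\theta\|_\infty\le M^c,\qquad\|Z\|_\infty\le1,\qquad\|G-\Psi_\theta(Y,Z)\|_\infty\le 1/M.$$

*Proof.* Otherwise, let $(\Sigma_i,G_i,M_i)$ be a counterexample for $c=i$. Take ultraproducts as before. We obtain a real closed field ${}^*\mathbb R$, an element $M\ge2$ of it, and a weighted grammar $G$ over ${}^*\mathbb R$. All values of $G$ and $f_G$ lie between $0$ and $1$. Put
$$O=\{x:|x|\le M^j\text{ for some }j\in\mathbb N\},\qquad
\mathfrak m=\{x:|x|\le M^{-j}\text{ for all }j\in\mathbb N\}.$$
Then $O$ is a ring, $\mathfrak m$ is a convex ideal, and every element of $O\setminus\mathfrak m$ is a unit. Hence $F=O/\mathfrak m$ is an ordered field. Let $\pi:O\to F$ be the quotient map.

We recall why some subfield $K\subseteq O$ is mapped isomorphically onto $F$. Let $K$ be a maximal subfield of $O$. A root in ${}^*\mathbb R$ of a monic polynomial over $O$ lies in $O$. So the algebraic closure of $K$ inside ${}^*\mathbb R$ is a subfield of $O$ and equals $K$, which means that $K$ is real closed. If some $\pi(x)$ were transcendental over $\pi(K)$, every nonzero polynomial in $x$ over $K$ would be a unit of $O$. Then $K(x)\subseteq O$, contrary to maximality. Thus the ordered field $F$ is algebraic over the real closed field $\pi(K)$, and equals it.

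Apply Proposition 1 to the grammar $\pi(G)$ over $F$. Since $f_{\pi(G)}=\pi(f_G)$, we obtain
$$\pi(G)=\Psi_{\bar\theta}(\pi(Y),\pi(Z)).$$
Here $\bar\theta$ is neutral of some size $c_0$, $Y$ is a $c_0$-observation of $G$, and each tensor of $Z$ is zero or a slice of some $G_\sigma$. Lift $\bar\theta$ to a vector $\theta$ over $K$. As $\pi$ is an isomorphism on $K$, the lift satisfies the equations of neutrality exactly. Its entries lie in $O$, so they are bounded by $M^{c_1}$ for some integer $c_1$. Every entry of $G-\Psi_\theta(Y,Z)$ lies in $\mathfrak m$, and hence has absolute value at most $1/M$.

These statements involve finitely many coefficients, letters and equations. By Łoś's theorem they hold for almost all $(G_i,M_i)$. Enlarging the scheme gives a contradiction for $i\ge\max(c_0,c_1)$. □

## 5 Approximation with a Neutral Scheme

We prepare four elementary lemmas. The first controls the effect of changing weights.

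**Lemma 2.** Let $G$ and $G'$ be real weighted grammars, $W\ge1$, and $0\le\rho\le1/(2n)$. Suppose that, for each left-hand side, the absolute weights of $G$ sum to at most $W$, and the absolute differences between the weights of $G$ and $G'$ sum to at most $\rho W$. Then $\|f_G-f_{G'}\|_{\le n}\le4n\rho W^{2n}$.

*Proof.* Pad each terminated leftmost derivation with idle steps of weight $1$. Let $\Delta_j$ be the sum, over all leftmost derivations of $j$ steps, of the absolute difference between their two weights. Then $\Delta_0=0$ and
$$\Delta_{j+1}\le(1+\rho)W\Delta_j+\rho W^{j+1}.$$
Hence $\Delta_j\le W^j((1+\rho)^j-1)$. Strings of length at most $n$ are derived within $2n$ steps, and $(1+\rho)^{2n}-1\le4n\rho$. □

The second turns a grammar with signed weights into a distribution, by discarding negative prefix weights as in [12].

**Lemma 3.** From $n$ and a grammar $H$ with rational weights, one obtains in polynomial time a presented distribution $Q_H$ with the following property. For every distribution $P$ with $t=P(\Sigma^{\le n})\ge1/2$,
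$$\|Q_H-P\|_1\le2(1-t)+4(n+1)\|f_H-P\|_{\le n}.$$

*Proof.* Let $g$ equal $f_H$ on $\Sigma^{\le n}$ and zero elsewhere. Put $g(u*)=\sum_vg(uv)$. These numbers are computable in polynomial time by the usual inside algorithm, summing over the letters at unspecified positions. Generate a string from left to right. At the prefix $u$, stop with weight $\max(g(u),0)$, or append $a$ with weight $\max(g(ua*),0)$. Normalize these weights, and stop if all are zero. This defines $Q_H$.

Let $P'$ be $P$ conditioned on $\Sigma^{\le n}$, so that $\|P-P'\|_1=2(1-t)$. Let $p_u$ be the vector with entries $P'(u)$ and $P'(ua*)$ for $a\in\Sigma$. Let $q_u$ be the vector of weights above, divided by $t$. For nonzero nonnegative vectors,
$$\|p\|_1\left\|\frac p{\|p\|_1}-\frac q{\|q\|_1}\right\|_1\le2\|p-q\|_1 .$$
The bound also holds for $q=0$ if any distribution replaces $q/\|q\|_1$. Replacing the transition probabilities of $Q_H$ by those of $P'$ one level at a time therefore gives
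$$\|P'-Q_H\|_1\le2\sum_u\|p_u-q_u\|_1.$$
Discarding negative entries does not increase the distance to a nonnegative vector. So the prefixes of each length $0,\dots,n$ contribute at most $\|P'-g/t\|_1\le2\|P-f_H\|_{\le n}$ to the sum. □

The third is the standard minimum distance selection [8].

**Lemma 4.** Suppose that one of the presented distributions $Q_1,\dots,Q_m$ is within $\ell_1$-distance $\gamma$ of $P$. From samples of $P$, one can select, with probability at least $1-\delta$, one that is within $5\gamma$ of $P$. The time is polynomial in $m$, $1/\gamma$, $\log(1/\delta)$ and the sizes of the presentations.

*Proof.* By sampling, estimate within $\gamma/4$ the probability of every set $\{w:Q_i(w)>Q_j(w)\}$ under $P$ and under every candidate. Select a candidate $Q$ whose largest estimated discrepancy from $P$ is least. For a good candidate $Q_*$ this discrepancy is at most $\gamma$. Hence $Q$ and $P$ differ by at most $3\gamma/2$ on the set $\{Q>Q_*\}$, and $Q$ and $Q_*$ differ there by at most $2\gamma$. Thus $\|Q-Q_*\|_1\le4\gamma$. □

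The last lemma gives a net of polynomial size whose points are exponentially close to neutral vectors.

**Lemma 5.** Fix $c$, and let $D$ be the number of coefficients of a scheme of size $c$. Given an integer $M\ge2$ and $0<\tau<1$, one can compute a set $\Theta$ of rational vectors, in time polynomial in $M$ and $\log(1/\tau)$, with the following property. Every neutral $\theta\in[-M^c,M^c]^D$ lies in a cube of side $1/(DM)$ inside this range that also contains some $\tilde\theta\in\Theta$ and some neutral $\theta^*$ with $\|\tilde\theta-\theta^*\|_\infty\le\tau$.

*Proof.* Neutrality is a fixed finite system of equations. By Tarski's quantifier elimination [23], the statement that a closed cube contains a neutral vector is equivalent to a fixed quantifier-free formula in the corners of the cube. It can therefore be tested in polynomial time. Divide the range into $(2DM^{c+1})^D$ cubes of side $1/(DM)$. In each cube that passes the test, repeatedly move to a subcube of half the side that passes it. When the side is at most $\tau$, add the center to $\Theta$. □

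## 6 Learnability with a Fixed Number of Categories

**Theorem 1.** *For every $h$ and $k$, the class of all stochastic $(h,k)$-grammars, over all finite alphabets, is polynomial-time learnable from sentences. For the subclass in which each production contains at most one terminal, the learner can output a stochastic $(h,k)$-grammar $H$ of that subclass with $\|f_H-f_G\|_1\le\varepsilon$.*

The subclass includes grammars in Chomsky normal form, and hidden Markov models with stopping probabilities.

*Proof.* Take $c$ from Proposition 3, with the corresponding $D$, and assume $\varepsilon<1$. Put
$$\gamma=\frac\varepsilon5,\qquad n=\left\lceil\frac{4\ell}\gamma\right\rceil,\qquad\eta=\frac\gamma{8(n+1)},\qquad M=\left\lceil\frac{32ns|\Sigma|^k}\eta\right\rceil,$$
$$\alpha=\frac1{DkM^{c+1}},\qquad W=s|\Sigma|^kDM^c,\qquad\tau=\frac\eta{8nW^{2n}}.$$
The numbers $M$, $1/\alpha$ and $\log(1/\tau)$ are polynomially bounded. By Markov's inequality, a sentence is longer than $n$ with probability at most $\gamma/4$. By Lemma 2, applied with its parameter $W$ equal to $1$, the choice of $M$ ensures that
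$$G_1\text{ stochastic and }\|G_1-G_2\|_\infty\le4/M\ \Longrightarrow\ \|f_{G_1}-f_{G_2}\|_{\le n}\le\eta/2.\tag{3}$$
Consider the algorithm *Learn_SCFG* in Figure 1.

> *Learn_SCFG*
> **Input:** $\Sigma,\ell,\varepsilon,\delta$, and sentences of a target $G$
> **Output:** A presented distribution
> $\hat f:=$ the empirical frequencies of all strings of length at most $c$;
> $\Theta:=$ the set of Lemma 5; $\ \mathcal C:=\emptyset$;
> **for each** $\tilde\theta\in\Theta$ **do**
> &emsp;**for each** choice of patterns of length at most $c$ for the $y$-variables **do begin**
> &emsp;&emsp;$\hat Y:=$ the slices of $\hat f$ by these patterns;
> &emsp;&emsp;$H:=\Psi_{\tilde\theta}(\hat Y,0)$; add $Q_H$ to $\mathcal C$;
> &emsp;**end**
> **output** the member of $\mathcal C$ selected by Lemma 4 on fresh sentences;

**Fig. 1.** The procedure *Learn_SCFG*

By Hoeffding's inequality, polynomially many sentences make every entry of $\hat f$ accurate to within $\alpha$, with probability at least $1-\delta/2$. Assume that this happens. There are $ck$ variables $y_{r,j}$, each with at most $c(|\Sigma|+1)^c$ patterns, so $\mathcal C$ is built in polynomial time. By Lemma 4, with confidence parameter $\delta/2$, it suffices to show that one candidate is within $\gamma$ of $f_G$.

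Take $\theta,Y,Z$ from Proposition 3, and then $\tilde\theta,\theta^*$ from Lemma 5. Consider the iteration that uses $\tilde\theta$ and the patterns of $Y$, so that $\|\hat Y-Y\|_\infty\le\alpha$. Each weight given by a scheme is a sum of at most $D$ terms. Each term is a coefficient times at most $k$ tensor entries, which here lie in $[-1,1]$. Hence, for both $\theta'=\theta^*$ and $\theta'=\tilde\theta$,
$$\|G-\Psi_{\theta'}(\hat Y,Z)\|_\infty\le\frac1M+D\cdot\frac1{DM}+DkM^c\alpha=\frac3M.\tag{4}$$

Put $G^*=\Psi_{\theta^*}(\hat Y,0)$. Since $\theta^*$ is exactly neutral, (2) shows that $G^*$ and $\Psi_{\theta^*}(\hat Y,Z)$ give the same weight to every string. This holds although $\hat Y$ is only an estimate, and although the weights of $G^*$ may be far from those of $G$. Therefore (3) and (4) give
$$\|f_G-f_{G^*}\|_{\le n}\le\eta/2.\tag{5}$$

The weights of $G^*$ are at most $DM^c$ in absolute value, and those of $H$ differ from them by at most $D\tau$. Lemma 2 with $\rho=\tau$ gives $\|f_{G^*}-f_H\|_{\le n}\le\eta/2$. Thus $\|f_G-f_H\|_{\le n}\le\eta$, and Lemma 3 yields
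$$\|Q_H-f_G\|_1\le\gamma/2+4(n+1)\eta=\gamma.$$
This proves the first statement.

For the second, use only the shapes of order at most $1$. Then $\Psi_{\tilde\theta}(\hat Y,Z')$ is an affine function of $Z'$. In each iteration, use linear programming to find $Z'$ and a stochastic $H$ with
$$\|Z'\|_\infty\le1,\qquad\|H-\Psi_{\tilde\theta}(\hat Y,Z')\|_\infty\le3/M,$$
and skip the iteration if there is no solution. As the candidate, take the distribution $Q'_H$ that equals $f_H$ on nonempty strings of length at most $n$, and puts the remaining mass on the empty string. It is presented.

In the iteration considered above, $(Z,G)$ is a solution by (4). Since $D\tau\le1/M$, any solution satisfies $\|H-\Psi_{\theta^*}(\hat Y,Z')\|_\infty\le4/M$. By (2) and (3), $\|f_H-f_{G^*}\|_{\le n}\le\eta/2$. Together with (5), this gives
$$\|Q'_H-f_G\|_1\le\eta+\gamma/4+(\gamma/4+\eta)\le\gamma.$$
Finally, every candidate satisfies $\|f_H-f_G\|_1\le\|Q'_H-f_G\|_1$, because the mass of $f_H$ on long strings is at most the mass of $Q'_H$ on the empty string. So we may output the grammar of the selected candidate. □

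Next, we consider an incomplete subpansive tree. Let the nonterminals be $V\cup U$, where $V\ni S$ is the set of nodes of the tree and $U$ is the set of missing categories. A *marked sentence* is a random parse tree in which every node labeled in $U$ has been merged into its parent. It shows the phrases of the known categories and nothing of the others.

**Corollary 1.** Fix $h$ and $k$. For stochastic grammars with right-hand sides of length at most $k$, mean length at most $\ell$, and $|U|\le h$, the distribution of marked sentences is learnable from marked sentences in time polynomial in $|V|,|\Sigma|,\ell,1/\varepsilon,\log(1/\delta)$.

*Proof.* For $A\in V$, let $G_A$ have the nonterminals $U$ and a fresh start symbol with the productions of $A$. Treat all symbols of $V$ on right-hand sides as terminals. Then $G_A$ has at most $h+1$ nonterminals. A marked sentence is generated in preorder, by drawing the string of children of each $A$-node independently from $f_{G_A}$.

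Put $\beta=\varepsilon/(6|V|)$ and $m=\lceil12\ell/\varepsilon\rceil$. Call $A$ *frequent* if it occurs with probability at least $\beta$. From each marked sentence that contains $A$, take the children of the first $A$-node. These are independent draws from $f_{G_A}$, whose mean length is at most $\ell/\beta$ if $A$ is frequent. Run *Learn_SCFG* with error $\varepsilon/(3m)$ for every $A$ for which enough draws are collected, and use any fixed distribution for the others. With polynomially many examples, this succeeds for all frequent $A$ with probability at least $1-\delta$.

Generate marked sentences from the learned distributions, aborting if more than $m$ internal nodes are needed. Couple this process with the true one. They differ only if the true sentence contains an infrequent category, or has more than $m$ internal nodes, or one of the first $m$ draws for frequent categories differs. These events have total probability at most
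$$|V|\beta+\frac{2\ell}m+m\cdot\frac{\varepsilon}{6m}\le\frac\varepsilon2 .$$
Hence the $\ell_1$-error is at most $\varepsilon$. □

We now turn to exact learning.

**Theorem 2.** *For every $h$ and $k$ there is a constant $b$ such that every unambiguous $(h,k)$-grammar $G$ is exactly learnable, in time polynomial in $|\Sigma|$, from the terminal membership queries for the strings of length at most $b$. The output is an $(h,k)$-grammar $H$ such that $w\in L(G)$ if and only if $w$ has an odd number of parse trees in $H$.*

Membership in $L(G)$ can then be decided from $H$ in polynomial time.

*Proof.* Give each production of $G$ the weight $1\in\mathbb F_2$. By unambiguity, $f_G$ is the characteristic function of $L(G)$. Let $c$ and $c'$ be the constants of Proposition 2 for $(h,k)$ and $(2h+1,k)$, and put $b=\max(c,c')$.

We first show that two weighted $(h,k)$-grammars over $\mathbb F_2$ that agree on $\Sigma^{\le c'}$ agree everywhere. Take their disjoint union, and add a start symbol that carries copies of the productions of both old start symbols. The resulting grammar $G'$ computes the sum of the two functions. Write $G'=\Psi_\theta(Y,Z)$ by Proposition 2. Since $f_{G'}$ vanishes on $\Sigma^{\le c'}$, we have $Y=0$. By (2), $f_{G'}=f_{\Psi_\theta(0,0)}$. In $\Psi_\theta(0,0)$ every production containing a terminal has weight zero, so $f_{G'}=0$.

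The learner enumerates all $\theta$ of size $c$ over $\mathbb F_2$ and all $c$-observations $Y$ of $G$. There are polynomially many pairs, and the answers to the queries determine each $Y$. It outputs the first grammar $\Psi_\theta(Y,0)$ that agrees with all the answers. One exists by Proposition 2 and (2), and it is correct by the preceding paragraph. □

The assumption of unambiguity cannot be removed, even if the subpansive tree is given.

**Proposition 4.** A deterministic learner for $(2,4)$-grammars needs at least $|\Sigma|!-1$ membership queries in the worst case. This holds even for hierarchical grammars with a given subpansive tree, and with nonterminal membership queries.

*Proof.* Let $w$ contain each letter of $\Sigma$ exactly once. Take $A\to a\mid aA$ for all $a\in\Sigma$. Take $S\to a\mid aA$ whenever $a$ is not the first letter of $w$, and $S\to a\mid Aa$ whenever $a$ is not the last. Take $S\to ab\mid Aab\mid abA\mid AabA$ whenever $ab$ is not a substring of $w$. Then $A$ generates $\Sigma^+$, and $S$ generates $\Sigma^+\setminus\{w\}$. The tree with the single edge $(S,A)$ is the same for all $w$. Answering "yes" for a nonempty string excludes at most one of the $|\Sigma|!$ targets. □

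## 7 Concluding Remarks

We have shown that bounds on the number of categories and on the length of productions suffice for polynomial-time acquisition of a stochastic CFG over any vocabulary. Sentences replace both of the oracles used in [22]. The learner recovers the distribution of sentences. It need not recover the target's productions, which the sentences may not determine. The bound on the number of unmarked categories cannot be dropped if noisy parity is hard [16].

Our constants come from compactness and from Hilbert's basis theorem. Thus we prove that a polynomial-time learner exists for each $h$ and $k$, but we give no bound on its exponent. An effective version would have a further consequence. A computable bound on $b$ in Theorem 2 would decide the equivalence of unambiguous CFGs, which to our knowledge is open.

Two questions remain. When a production may contain several terminals, our hypothesis is a grammar with signed weights together with a sampler. We do not know whether a stochastic grammar can always be output in polynomial time. Also, we assume that sentences are already divided into words, and our proof does not cover productions with terminal strings of unbounded length.

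Finally, Sections 3 and 4 use only the sum-of-products form (1), and never the nesting of phrases. The normal form therefore does not depend on context-freeness. It should be useful for grammars with discontinuous constituents [17], which the linguistic discussion in [22] also calls for.
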